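# On Reinforcement Learning with Stochastic Corruption: A Trichotomy for the Planning Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in tabular MDPs whose states are seen through a noisy channel. In addition, an adversary may corrupt $C$ of the $K$ episodes. For every finite channel, we determine the power of the planning horizon $H$ that a regret bound must contain if it is polynomial in the numbers of states and actions. There are three cases. If every state has an output that no other state can produce, the regret is $\mathrm{poly}\cdot(\sqrt K+C)\,\mathrm{polylog}(H)$, even when the channel is unknown. If this fails but the rows of the channel are linearly independent, the regret is $\mathrm{poly}\cdot\tilde O(\sqrt H(\sqrt K+C))$, and the exponent $1/2$ is optimal in both terms. For all other channels, no polynomial bound exists. As an application, a block MDP decoder that abstains most of the time permits horizon-free learning, while one that errs at an arbitrarily small constant rate need not.

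## 1. Introduction

Jiang & Agarwal (2018) asked whether a long planning horizon makes RL harder when the total reward of an episode is at most one. For fully observed, time-homogeneous MDPs it does not: the regret can be polynomial in the numbers of states $S$ and actions $A$, and at most polylogarithmic in $H$ (Wang et al., 2020; Zhang et al., 2021). We call such bounds *horizon-free*.

Wu et al. (2021) extended this result to corrupted observations. When an adversary corrupts $C$ steps, their regret bound is $\tilde O((\sqrt{SAK}+S^2A+CSA)\,\mathrm{polylog}(H))$. They applied it to block MDPs by charging each random decoding mistake to the adversary, and asked for a counterpart designed for stochastic corruption.

A sensor that fails with probability $\epsilon$ corrupts about $\epsilon HK$ steps, so the adversarial bound is vacuous for constant $\epsilon$. One can instead treat the problem as a partially observable MDP (POMDP). This restores $\sqrt K$ regret against the best policy that uses the sensor, but the available bounds are polynomial in $H$. We therefore ask:

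*Which stochastic corruptions allow horizon-free learning, and what is the price of the horizon for the others?*

### 1.1. Our Contributions

We define the horizon exponent $\kappa(W)$ of a channel $W$ as the best power of $H$ in a regret bound $\mathrm{poly}\cdot H^{\kappa}(\sqrt K+C)$. Theorem 3 computes it for every finite channel.

| Channel | Example | $\kappa(W)$ |
|---|---|---|
| Every input has a private output | erasures | $0$ |
| Otherwise, with independent rows | a bit flipped with probability $\epsilon\in(0,\frac12)$ | $1/2$ |
| Dependent rows | two aliased states | $\infty$ |

- We give an algorithm with horizon-free regret for the first class (Theorem 1). It makes no assumption on the transitions, and it is not told which outputs are private. To our knowledge, earlier polynomial horizon-free bounds with hidden states required the hidden variables to be revealed afterwards.
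- The same algorithm has regret $\mathrm{poly}\cdot\tilde O(\sqrt H(\sqrt K+C))$ in every time-homogeneous weakly revealing POMDP. In both classes the cost of adversarial corruption is additive.
- We prove a matching lower bound on the exponent for every channel outside the first class, even when the channel is known (Theorem 2). The hard instances have $O(\log H)$ states and a constant number of actions. Hence the polynomial horizon dependence that Jiang and Agarwal asked about appears under any fixed amount of undetectable noise.

The third row follows from a standard combination lock. Our results are statistical: the algorithm is not computationally efficient, and its polynomial factors are larger than those of Wu et al. (2021) in the noiseless case.

## 2. Related Work

**Reinforcement Learning with Corruption.** Lykouris et al. (2019) introduced adversarial corruption to episodic RL. Bounds additive in $C$ were obtained by Wu et al. (2021) for known $C$, by Wei et al. (2022) for unknown $C$ and a weaker adversary, and by Ye et al. (2023) with function approximation. In these works the state is visible whenever the adversary is inactive.

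**Horizon-Free Learning.** For tabular MDPs, even the logarithmic dependence on $H$ can be removed (Zhang et al., 2022; Zhou et al., 2026). Zhou et al. (2023) prove horizon-free regret for latent MDPs whose context is revealed in hindsight.

**Partially Observable MDPs.** General POMDPs need exponentially many episodes (Krishnamurthy et al., 2016). Weakly revealing POMDPs, whose channel has well-conditioned rows, need polynomially many (Jin et al., 2020; Liu et al., 2022). For this class Chen et al. (2022) obtain sample complexity proportional to $H^3$. Chen et al. (2023a) prove a lower bound proportional to $H$, using time-dependent kernels and a revealing constant of order at most $1/H$. Our lower bound also uses a rarely entered lock and a second-moment calculation, but it is time-homogeneous and holds for a fixed channel.

Chen et al. (2023b) study missing observations, and Song et al. (2025) study block MDPs with randomly perturbed emissions. Neither obtains a horizon-free bound. Private outputs are known as *anchors* in topic models and hidden Markov models (Arora et al., 2012; Stratos et al., 2016).

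**Techniques We Borrow.** We use observable operators (Jaeger, 2000), optimism over a model class and its telescoping analysis (Liu et al., 2022), Scheffé tests (Devroye & Lugosi, 2001), and eluder-style counting (Russo & Van Roy, 2013). Lemma 3 is a version of classical martingale estimates (Burkholder, 1973; Jacod & Shiryaev, 2003). The main new ingredient is Lemma 1. All proofs are self-contained.

## 3. Preliminaries

### 3.1. Notations

Distributions are row vectors, $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ is total variation distance. The symbols $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ hide universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

### 3.2. Problem Formulation

There are $S$ states, $A$ actions and $Z$ observations. A model $\theta=(\mu,T,W)$ consists of an initial law $\mu$, transition matrices $T_a$, and an $S\times Z$ stochastic matrix $W$, called the *channel*. An episode starts at $s_1\sim\mu$. At step $h\in[H]$ the agent sees $o_h\sim W(\cdot|s_h)$ and plays $a_h$, and then $s_{h+1}\sim T_{a_h}(\cdot|s_h)$.

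The total reward is a known function $r(\tau)\in[0,1]$ of the trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$. A policy $\pi$ maps observed histories to actions, and the agent may choose its policy at random. We write $P^\pi_\theta$ for the law of $\tau$, $V^\pi_\theta$ for the expected reward, and $\mathrm{TV}^\pi(\theta,\theta')=\mathrm{TV}(P^\pi_\theta,P^\pi_{\theta'})$.

**Remark 1 (Unknown rewards).** Suppose instead that, as in Wu et al. (2021), the agent observes rewards $r_h\ge0$ with $\sum_hr_h\le1$, drawn from unknown laws depending on $(s_h,a_h)$. It can draw $\xi_h\sim\mathrm{Bernoulli}(r_h)$ and attach this bit to the next state and observation, adding one final step. This replaces $W$ by $W\otimes I_2$. Since $\mathbb E e^{\sum_h\xi_h}\le e^{e-1}$, truncating $\sum_h\xi_h$ at $2+\log K$ changes every value by at most $1/K$. Our upper bounds therefore hold with one more logarithmic factor, against the best policy that sees the observations and these bits.

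#### 3.2.1. Stochastic and Adversarial Corruptions

**Definition 1.** Let $\gamma\in(0,1]$.

- $W$ is *$\gamma$-anchored* if each state $s$ has an observation $o_s$ with $W(o_s|s)\ge\gamma$ and $W(o_s|s')=0$ for all $s'\ne s$.
- $W$ is *$\gamma$-invertible* if $WR=I$ for some matrix $R$ whose rows have $\ell_1$ norm at most $1/\gamma$.

We omit $\gamma$ when the property holds for some $\gamma>0$.

An anchored channel has the *nonnegative* right inverse whose nonzero entries are $R(o_s,s)=1/W(o_s|s)$. Invertibility is the weakly revealing condition, up to polynomial changes in $\gamma$. It implies $S\le Z$.

**Strong adversary.** In episode $k$ the agent picks $\pi_k$, and a clean trajectory $\tau_k\sim P^{\pi_k}_{\theta^*}$ is drawn from the true model $\theta^*$. The adversary sees both and hands the agent a trajectory $\tilde\tau_k$. It may choose $\tilde\tau_k\neq\tau_k$ in at most $C$ episodes, where $C$ is known. This includes an adversary that alters $C$ steps during play: take $\tau_k$ to be the trajectory that would have occurred without interference. We define

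$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi V^\pi_{\theta^*}-V^{\pi_k}_{\theta^*}\Big).$$

Counting the reward actually earned in corrupted episodes changes the expected regret by at most $C$.

**Horizon exponent.** Fix a channel $W$ with input set $\Sigma$. Consider MDPs on $\Sigma\times[n]$ in which the first coordinate is read through $W$ and the second is seen exactly. Their channel $W\otimes I_n$ inherits both properties of Definition 1, with the same $\gamma$. Let $\mathcal R_W(n,A,H,K,C)$ be the minimax expected regret over these problems. We define $\kappa(W)$ as the infimum of all $a\ge0$ for which some constant $c=c(W,a)$ satisfies

$$\mathcal R_W(n,A,H,K,C)\le c\,\big(nA\log(4HK)\big)^c\,H^a\,(\sqrt K+C)\quad\text{for all }n,A,H,K,C.$$

## 4. Multi-Scale Optimistic Elimination

The agent knows $\gamma$ and which of the two properties the true channel has. Call a model *regular* if its channel has that property with parameter $\gamma/2$, all entries of $\mu$ and $T$ are positive, and $W$ has no zero column. Cut the parameter space into cubes of side $1/(2HZK)$. Let $\Theta$ contain one regular model from each cube that has one.

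Algorithm 1 plays optimistically among the models that pass a family of pairwise tests. Each test uses only the episodes in which the two models differ by at least a threshold $t$. One corrupted episode can then cancel the evidence of only about $1/t$ clean ones, which makes the cost of $C$ additive.

> **Algorithm 1** Multi-Scale Optimistic Elimination
>
> **Input:** $\Theta$, corruption level $C$, and $\beta=\log(2|\Theta|K/\delta)$.
>
> **for** $k=1,\dots,K$ **do**
>
> 1. For $\theta,\theta'\in\Theta$, $i<k$ and $t\in\{\frac1K,\frac2K,\dots,1\}$, let
> $$E_i=\{\tau:P^{\pi_i}_{\theta'}(\tau)>P^{\pi_i}_\theta(\tau)\},\qquad \mathcal I=\{i<k:\mathrm{TV}^{\pi_i}(\theta,\theta')\ge t\}.$$
> 2. Let $\Theta_k$ be the set of $\theta$ such that, for all $\theta'$ and $t$,
> $$\sum_{i\in \mathcal I}\big(\mathbf 1\{\tilde\tau_i\in E_i\}-P^{\pi_i}_\theta(E_i)\big)\le\sqrt{|\mathcal I|\beta}+C+1.$$
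> 3. Choose $(\theta_k,\pi_k)$ maximizing $V^\pi_\theta$ over $\theta\in\Theta_k$ and all $\pi$ (arbitrarily if $\Theta_k$ is empty). Play $\pi_k$ and receive $\tilde\tau_k$.

The probability of a trajectory is a polynomial of degree about $2H$ in the model parameters. Nevertheless, total variation behaves like a truncated seminorm in a space whose dimension does not depend on $H$.

**Lemma 1 (Linearization).** *Fix $\theta^\circ\in\Theta$ and let $d=Z+Z^3A$. There are vectors $x_\theta\in\mathbb R^d$ with $\|x_\theta\|_\infty\le4/\gamma$, and for each policy $\pi$ there is an even, subadditive function $\|\cdot\|_\pi$ with $0\le\|x\|_\pi\le HZ^2\|x\|_\infty$, such that for all $\theta\in\Theta$ and $\eta\in(0,\frac12]$,*

$$\mathrm{TV}^\pi(\theta,\theta^\circ)\le\eta+b_1\log(1/\eta)\,\|x_\theta\|_\pi,\tag{1}$$

$$\|x_\theta\|_\pi\le\eta+b_2\log(1/\eta)\,\mathrm{TV}^\pi(\theta,\theta^\circ).\tag{2}$$

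*In the anchored case, $b_1=O(\gamma^{-3})$ and $b_2=O(\gamma^{-1})$. In the invertible case, $b_1=O(\gamma^{-1})$ and $b_2=O(\gamma^{-1}\sqrt H)$.*

Anchors are used twice. A nonnegative inverse satisfies a data-processing inequality, which gives (2) with no loss in $H$. An anchor also resets the posterior, so one-step errors do not accumulate, which gives (1). A pigeonhole argument on the vectors $x_\theta$ then yields the following bound.

**Theorem 1 (Regret upper bound).** *Let $\iota=\log(4ZAHK/(\gamma\delta))$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\lesssim Z^6A^2\iota^5\,(\sqrt K+C)\cdot\begin{cases}\gamma^{-4}&\text{if }W\text{ is }\gamma\text{-anchored},\\ \gamma^{-2}\sqrt H&\text{if }W\text{ is }\gamma\text{-invertible}.\end{cases}$$

Lemma 1 and Theorem 1 are proved in Appendix A.

## 5. Lower Bounds

Suppose that $W$ is not anchored. Then some input $\sigma^*$ shares each of its outputs with another input. Let $\nu$ be uniform on $\Sigma\setminus\{\sigma^*\}$, and put

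$$w=W(\cdot|\sigma^*),\qquad\bar w=\nu W,\qquad\chi=\sum_{o:\,w(o)>0}\frac{w(o)^2}{\bar w(o)}\in[1,\infty).$$

**Theorem 2.** *Let $W$ be a channel that is not anchored, and let $A\ge2$. Set*

$$m=\lceil\log_AH\rceil,\qquad\ell=\Big\lfloor\frac{H-1}{m+1}\Big\rfloor,\qquad N=\frac{\ell}{\chi^{m+1}}.$$

*If $N\ge16$, then for all $K$ and $C$,*

$$\mathcal R_W(m+3,A,H,K,C)=\Omega\big(\min\{K,\ \sqrt N(\sqrt K+C)\}\big).$$

We describe the instances here and give the proof in Appendix C. The visible coordinate is a position in $[m+1]$, a goal, or a sink. The goal pays reward one and leads to the absorbing sink. Call the state *live* if its hidden coordinate is $\sigma^*$. Whenever the next state is not live, its hidden coordinate is drawn afresh from $\nu$.

Fix $\Delta\in(0,1]$ and set $b=1/(4\ell)$ and $p=\Delta b$. An instance is indexed by a word $\omega\in[A]^m$, and an episode consists of rounds:

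- A round starts at position 1, and is live with probability $p$.
- From position $i\le m$ the state moves to position $i+1$. It is live there exactly when it was live and the action was $\omega_i$.
- From position $m+1$, a live state moves to the goal. Any other state moves to the goal with probability $b$, and otherwise starts a new round.

At most $O(1)$ rounds per episode are live on average, yet they decide which policy is best. With an anchor, the agent would sometimes recognize a live round and could learn $\omega$ letter by letter. Without one, live rounds are hidden among the many ordinary rounds that produce the same outputs.

**Proposition 1.** *If the rows of $W$ are linearly dependent, then $\mathcal R_W(m+3,2,m+2,2^{m-1},0)\ge2^{m-2}$ for all $m\geq 1$.*

**Theorem 3 (Trichotomy).** *For every finite channel $W$,*

$$\kappa(W)=\begin{cases}0&\text{if }W\text{ is anchored},\\ 1/2&\text{if }W\text{ is invertible but not anchored},\\ \infty&\text{otherwise}.\end{cases}$$

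*The values are the same if only $C=0$ is considered.*

*Proof.* Theorem 1 with $\delta=1/(2K)$ gives the upper bounds. Suppose that $W$ is not anchored, and fix $a<1/2$. Choose a constant $A$ with $\log_A\chi<1-2a$. As $H\to\infty$, we have $m=O(\log H)$ and $N=H^{1-\log_A\chi-o(1)}$. Theorem 2 with $K=H$ and $C=0$ then rules out the exponent $a$. If $W$ is not invertible, its rows are dependent, and Proposition 1 rules out every finite exponent. ∎

Taking $K=H^2$ and $C=\lfloor H^{3/2}\rfloor$ in Theorem 2 shows that the exponent $1/2$ is also needed in the corruption term alone.

## 6. Application to Block MDP

### 6.1. Settings

In a block MDP (Du et al., 2019), the latent state $s$ emits a context $x$ from a possibly infinite set, and different states have disjoint supports. We take the model to be time-homogeneous, with rewards as in Remark 1. The agent is given a fixed decoder $\hat f$, which maps a context to a state or to the abstention symbol $\bot$. The decoder induces the unknown channel $W(o|s)=\mathbb P[\hat f(x)=o\mid s]$.

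We measure regret against the best policy that acts on the decoded symbols. This differs from Wu et al. (2021), who train the decoder to error $O(K^{-1/2})$ and compete with the fully observed optimum.

### 6.2. Abstaining and Erring Decoders

**Theorem 4.** *Let $C=0$.*

1. *If the decoder never names a wrong state and answers with probability at least $\gamma$ in every state, the regret of Algorithm 1 is $\tilde O(S^6A^2\gamma^{-4}\sqrt K\,\mathrm{polylog}(H))$ with high probability.*
2. *If the decoder is correct with probability at least $1-\epsilon>1/2$ in every state, the regret is $\tilde O(S^6A^2(1-2\epsilon)^{-2}\sqrt{HK})$ with high probability.*
3. *Fix $\epsilon\in(0,1)$ and $a<1/2$. Suppose that the decoder returns a uniformly random state with probability $\epsilon$, and the true state otherwise. For all large $H$ and all $K\ge H$, every algorithm acting on decoded symbols and rewards has expected regret at least $H^a\sqrt K$ on some instance with $S,A\le\mathrm{polylog}(H)$.*

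The proof is in Appendix B. In particular, a decoder that abstains 99% of the time allows horizon-free regret, while one that errs 1% of the time need not.

## 7. Conclusion and Future Work

We classified all finite stochastic corruptions by the horizon dependence that they force, and showed that adversarial corruption costs an additive term in both learnable cases.

Three questions remain. We do not know the optimal polynomial factors, or whether the logarithms in $H$ can be removed for anchored channels. Channels with continuous outputs may have exponents strictly between $0$ and $1/2$. Finally, planning in invertible POMDPs needs quasi-polynomial time under the exponential time hypothesis (Golowich et al., 2022), and it is open whether our regret bounds can be attained in such time.

## A. Proof of the Upper Bound

### A.1. A Divergence at Scale $\lambda$

For $\lambda\in(0,1]$ and nonnegative vectors $u,v$, define

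$$\phi(a,b)=\frac{(a-b)^2}{|a-b|+\lambda(a+b)},\qquad D_\lambda(u,v)=\sum_i\phi(u_i,v_i),\qquad\bar D_\lambda(u,v)=\inf_{c\ge0}D_\lambda(u,cv),$$

with $\phi(0,0)=0$. We drop the subscript when $\lambda$ is fixed. Note that $\bar D(cu,v)=c\bar D(u,v)$ for $c>0$. Comparing denominators gives

$$\phi(a,b)\le\frac{(a-b)^2}{|a-b|+\lambda a}\le2\phi(a,b).\tag{3}$$

**Lemma 2.**

1. *If $M$ is a nonnegative matrix with row sums at most $c$, then $D(uM,vM)\le cD(u,v)$. The same holds for $\bar D$.*
2. *For $\eta>0$, $D(u,w)\le(1+\eta)D(v,w)+(1+1/\eta)D(u,v)$. The same holds with $\bar D(u,w)$ and $\bar D(v,w)$ in place of $D(u,w)$ and $D(v,w)$.*
3. *For probability vectors, $D(p,q)\le4\bar D(p,q)$.*

*Proof.* (1) The function $t^2/(1+|t|)$ is convex, and $\phi$ is its perspective evaluated at $(a-b,\lambda(a+b))$. So $\phi$ is convex and homogeneous, hence subadditive. Apply subadditivity to each column of $M$.

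(2) We first show $\sqrt{\phi(a,c)}\le\sqrt{\phi(a,b)}+\sqrt{\phi(b,c)}$ for $a\le c$. If $b\in[a,c]$, then $\lambda\le1$ implies that both denominators on the right are at most the one on the left. The claim follows from $c-a=(b-a)+(c-b)$. If $b>c$, then $\phi(a,c)\le\phi(a,b)$, because $\phi(a,\cdot)$ is convex and minimized at $a$. The case $b<a$ is symmetric.

By Minkowski's inequality, $\sqrt D$ satisfies the triangle inequality. Squaring gives the statement for $D$, and optimizing over multiples of $w$ gives it for $\bar D$.

(3) Summing coordinates in part 1 gives $D(cq,q)=\phi(1,c)\le D(p,cq)$. Hence $\sqrt{D(p,q)}\le2\sqrt{D(p,cq)}$ for every $c$. ∎

**Lemma 3.** *Let $P,Q$ be positive laws on sequences of length $n$ over finite alphabets, with one-step conditional laws $p_t,q_t$. Let $G=\sum_tD_\lambda(p_t,q_t)$. Then*

$$\lambda\,P\big(Q/P\le1-\lambda\big)\ \lesssim\ \mathbb E_P\min\{\lambda,G\}\ \lesssim\ \mathrm{TV}(P,Q).$$

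*Proof.* Let $L_t$ be the likelihood ratio of the first $t$ coordinates, which is a $P$-martingale. Let $\sigma$ be the first $t$ with $|L_t-1|>\lambda/2$, or $\infty$ if there is none.

The function $F(u)=\sqrt{(u-1)^2+\lambda^2}-\lambda$ satisfies $|F'|\le1$ and $0\le F''\le1/\lambda$. Also $F''\gtrsim1/\lambda$ on $|u-1|\le2\lambda$. Therefore, for $|u-1|\le\lambda/2$ and all $v$,

$$F(u+v)-F(u)-F'(u)v\asymp\frac{v^2}{|v|+\lambda}.$$

For $|v|>\lambda$, the lower bound here follows by convexity from the case $|v|=\lambda$.

On $\{t\le\sigma\}$ we have $L_{t-1}\in[\frac12,\frac32]$, and the increment of $L$ is $L_{t-1}(q_t/p_t-1)$. The linear term has conditional mean zero. So (3) gives, for every stopping time $\rho\le n$,

$$\mathbb E F(L_{\sigma\wedge\rho})\asymp\mathbb E\sum_{t\le\sigma\wedge\rho}D(p_t,q_t).\tag{4}$$

For the second inequality of the lemma, take $\rho=n$. We have $F(u)\le|u-1|$ and $\mathbb E|L_{\sigma\wedge n}-1|\le2\,\mathrm{TV}$. Thus both sides of (4) are $O(\mathrm{TV})$, and $\lambda P(\sigma\le n)\le4\,\mathrm{TV}$. Now use

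$$\min\{\lambda,G\}\le\lambda\mathbf 1\{\sigma\le n\}+\sum_{t\le\sigma\wedge n}D(p_t,q_t).$$

For the first inequality, let $\rho$ be the last $t\le n$ with $\sum_{i\le t}D(p_i,q_i)\le\lambda$. This is a stopping time, because each summand is known one step in advance. The right side of (4) is then at most $\mathbb E\min\{\lambda,G\}$. If $L_n\le1-\lambda$, then either $G>\lambda$, or $\sigma\le\rho=n$ and $F(L_{\sigma\wedge\rho})\ge\lambda/10$. Markov's inequality bounds both probabilities. ∎

### A.2. Proof of Lemma 1

In this subsection we write $\gamma$ for $\gamma/2$, the parameter of the regular models. Fix a policy $\pi$ and a model $\theta=(\mu,T,W)\in\Theta$. Let $R$ be its right inverse from Definition 1, chosen nonnegative in the anchored case. Write $P=P^\pi_{\theta^\circ}$ and $\mathrm{TV}=\mathrm{TV}^\pi(\theta,\theta^\circ)$. Expectations are under $P$. By regularity, all observation sequences have positive probability in both models.

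**Operators.** Given $o_{1:h-1}$, let $q_h$ be the law of $s_h$ under $\theta$. Let $y^\theta_h=q_hW$ and $y_h$ be the laws of $o_h$ under $\theta$ and $\theta^\circ$. With $W_o=\mathrm{diag}(W(o|\cdot))$, define

$$B_\theta(o,a)=R\,W_o\,T_a\,W,\qquad x_\theta=\Big(y_1^\theta-y_1,\ \big(B_\theta(o,a)-B_{\theta^\circ}(o,a)\big)_{o,a}\Big)\in\mathbb R^d.$$

The entries of $B_\theta$ are at most $1/\gamma$ in absolute value, which gives the stated bound on $x_\theta$.

Given $o_{1:h-1}$, let $a_o$ be the action of $\pi$ when $o_h=o$. Let $\mathbf B^\theta_h$ be the $Z\times Z^2$ matrix with blocks $B_\theta(o,a_o)$. It equals $R$ times a stochastic matrix, so its rows have $\ell_1$ norm at most $1/\gamma$. For $1\le h<H$, put

$$J_h=y_h\mathbf B^{\theta^\circ}_h,\qquad J^\theta_h=y^\theta_h\mathbf B^\theta_h,\qquad\hat J_h=y_h\mathbf B^\theta_h.$$

Since $WR=I$, the first two are the conditional laws of $(o_h,o_{h+1})$ in the two models. Also put $J_0=y_1$ and $J^\theta_0=\hat J_0=y^\theta_1$.

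The one-step error $\hat J_h-J_h$ equals $e_h(x_\theta)$ for a linear map $e_h$ that depends only on $\theta^\circ$, $\pi$ and $o_{1:h-1}$. It satisfies $\|e_h(x)\|_1\le Z^2\|x\|_\infty$.

Apply Lemma 3 twice, grouping the observations first as $(o_1),(o_2,o_3),\dots$ and then as $(o_1,o_2),(o_3,o_4),\dots$. Adding the two bounds gives

$$\mathbb E\min\Big\{\lambda,\sum_{h=0}^{H-1}D_\lambda(J_h,J^\theta_h)\Big\}\lesssim\mathrm{TV}\qquad\text{for all }\lambda\in(0,1].\tag{5}$$

In each case below we define a seminorm $|x|_\tau\le\sum_h\|e_h(x)\|_1$ for each trajectory and set

$$\|x\|_\pi=\mathbb E\min\{1,|x|_\tau\}.$$

This function is even, subadditive and at most $HZ^2\|x\|_\infty$.

#### The anchored case

For $\lambda>0$, define

$$G_\lambda(x)=\sum_{h,j}\frac{e_h(x)_j^2}{|e_h(x)_j|+\lambda (J_h)_j},\qquad|x|_\tau=\inf\{\lambda>0:G_\lambda(x)\le\lambda\}.$$

Since $G_\lambda(x)=\lambda G_1(x/\lambda)$, this is the gauge of the symmetric convex set $\{G_1\le1\}$, so it is a seminorm. The function $G_\lambda(x)$ is at most $\sum_h\|e_h(x)\|_1$ and is nonincreasing in $\lambda$. For $\lambda\le1$ it follows that

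$$\lambda\mathbf 1\{|x|_\tau>\lambda\}\le\min\{\lambda,G_\lambda(x)\}\le\min\{1,|x|_\tau\}.\tag{6}$$

Fix $\lambda\in(0,1]$. Since $R\geq 0$, the vector $\hat J_h$ is nonnegative, and we may set $Y_h=D(J_h,\hat J_h)$. By (3),

$$\sum_hY_h\le G_\lambda(x_\theta)\le2\sum_hY_h.$$

*Proof of (2).* For $h\ge1$, the matrix $\mathbf B^\theta_h$ is nonnegative, and $y_h,y^\theta_h$ are marginals of $J_h,J^\theta_h$. By Lemma 2(1),

$$D(J^\theta_h,\hat J_h)\le\gamma^{-1}D(y^\theta_h,y_h)\le\gamma^{-1}D(J^\theta_h,J_h).$$

For $h=0$ the left side is zero. Lemma 2(2) now gives $Y_h\le4\gamma^{-1}D(J_h,J^\theta_h)$. By (5) and (6),

$$P(|x_\theta|_\tau>\lambda)\lesssim\frac{\mathrm{TV}}{\gamma\lambda}.$$

Integrating over $\lambda\in[\eta,1]$ proves (2).

*Proof of (1).* We track the potential $\Phi_h=\bar D(y_hR,q_h)$ and the prediction error $X_h=D(y_h,y^\theta_h)$.

Fix $o_{1:h-1}$ with $1\le h<H$, and let $\mathbb E_h$ denote the corresponding conditional expectation. Put $z=y_hR$ and $v_o=zW_oT_{a_o}$. Let $q^o$ be the value of $q_{h+1}$ when $o_h=o$. It is a positive multiple of $q_hW_oT_{a_o}$. We claim that

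$$\sum_o\bar D(v_o,q^o)\le(1-\gamma)\Phi_h.\tag{7}$$

If $o=o_s$ is one of the chosen anchors of $W$, then $v_o$ and $q^o$ are both multiples of $T_{a_o}(\cdot|s)$, so that term is zero. For any other $o$ and any $c\ge0$, Lemma 2(1) gives

$$\bar D(v_o,q^o)\le D(zW_o,\,c\,q_hW_o)=\sum_sW(o|s)\,\phi\big(z_s,c\,q_h(s)\big).$$

For each $s$, the weights $W(o|s)$ of these other observations sum to at most $1-\gamma$. Summing over $o$ and minimizing over $c$ proves (7).

The $o$-th block of $J_h$ is $J^o_h=y_h(o)\,y_{h+1}$, where $y_{h+1}$ is evaluated at $o_h=o$. The $o$-th block of $\hat J_h$ is $v_oW$. Since $v_oWR=v_o$, Lemma 2(1) gives $\sum_oD(J^o_hR,v_o)\le Y_h/\gamma$. Combining this with (7) and Lemma 2(2) for $\eta=\gamma/2$,

$$\mathbb E_h\Phi_{h+1}=\sum_o\bar D(J^o_hR,q^o)\le(1-\gamma/2)\Phi_h+3\gamma^{-2}Y_h.\tag{8}$$

Similarly, using Lemma 2(3) and then passing through $v_oW$ with $\eta=1$,

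$$\mathbb E_hX_{h+1}\le4\sum_o\bar D(J^o_h,q^oW)\le8\Phi_h+8Y_h.\tag{9}$$

We have $X_1=Y_0$ and $\Phi_1\le Y_0/\gamma$. So (8) and (9) also hold for $h=0$ with $\Phi_0=0$.

Let $I_h=\mathbf 1\{Y_0+\dots+Y_h\le\lambda\}$. This is nonincreasing in $h$ and is determined by $o_{1:h-1}$. Let $M=\mathbb E\min\{\lambda,\sum_hY_h\}$. Then

$$\mathbb E\sum_hI_hY_h\le M,\qquad\lambda P(I_{H-1}=0)\le M,\qquad M\le\|x_\theta\|_\pi,$$

where the last bound is from (6). For $U=\sum_{h=0}^{H-1}\mathbb E[I_h\Phi_h]$, inequality (8) gives

$$U\le\sum_{h=0}^{H-1}\mathbb E[I_h\Phi_{h+1}]\le(1-\gamma/2)U+3\gamma^{-2}M.$$

Hence $U\le6\gamma^{-3}M$. By (9),

$$\mathbb E\min\Big\{\lambda,\sum_{h=1}^HX_h\Big\}\le\lambda P(I_{H-1}=0)+\sum_{h=0}^{H-1}\mathbb E[I_hX_{h+1}]\le57\gamma^{-3}\|x_\theta\|_\pi.$$

Lemma 3 now gives $P(P^\pi_\theta/P\le1-\lambda)\lesssim\gamma^{-3}\|x_\theta\|_\pi/\lambda$. Since $\mathrm{TV}=\int_0^1P(P^\pi_\theta/P\le1-\lambda)\,d\lambda$, splitting the integral at $\eta$ proves (1).

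#### The invertible case

Here we take $|x|_\tau=\sum_h\|e_h(x)\|_1$.

*Proof of (2).* Let $\Xi=\sum_h\|J_h-J^\theta_h\|_1$. Since $\|J^\theta_h-\hat J_h\|_1\le\gamma^{-1}\|J^\theta_h-J_h\|_1$, we have $|x_\theta|_\tau\le2\Xi/\gamma$. By Cauchy–Schwarz,

$$\sum_hD_\lambda(J_h,J^\theta_h)\ge\frac{\Xi^2}{\Xi+2H\lambda}.$$

The right side is at least $\lambda$ when $\Xi\ge2\sqrt H\lambda$. For $u\in(0,1]$, apply (5) with $\lambda=\gamma u/(4\sqrt H)$ to get

$$P(|x_\theta|_\tau>u)\lesssim\frac{\sqrt H\,\mathrm{TV}}{\gamma u}.$$

Integrating over $u\in[\eta,1]$ proves (2).

*Proof of (1).* Let $Y_h=\|e_h(x_\theta)\|_1$ and $I_h=\mathbf 1\{Y_0+\dots+Y_h\le1\}$. Put

$$u_h=P^\pi_\theta(o_{1:h-1})\,y^\theta_h-P(o_{1:h-1})\,y_h.$$

Then $u_1=e_0(x_\theta)$. Writing $e^o_h$ for the $o$-th block of $e_h(x_\theta)$, we have

$$u_{h+1}=u_hB_\theta(o_h,a_h)+P(o_{1:h-1})\,e^{o_h}_h.$$

The norm $\|u\|_*=\max\{\|u\|_1,\|uR\|_1\}$ satisfies $\|u\|_*\le\|u\|_1/\gamma$ and

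$$\sum_o\|uB_\theta(o,a_o)\|_*\le\sum_o\|uRW_oT_{a_o}\|_1\le\|u\|_*.$$

Hence $U_h=\sum_{o_{1:h-1}}I_{h-1}\|u_h\|_*$ satisfies $U_1\le I_0Y_0/\gamma$ and $U_{h+1}\le U_h+\mathbb E[I_hY_h]/\gamma$. It follows that $U_H\le\|x_\theta\|_\pi/\gamma$.

The entries of $u_H$ are the differences $P^\pi_\theta(\tau)-P(\tau)$. Therefore

$$\mathrm{TV}=\sum_\tau\big(P(\tau)-P^\pi_\theta(\tau)\big)_+\le P(I_{H-1}=0)+U_H\le2\gamma^{-1}\|x_\theta\|_\pi.\qquad∎$$

### A.3. Proof of Theorem 1

**Step 1: discretization.** There are regular models arbitrarily close to $\theta^*$. To obtain one, mix $\mu$ and $T$ slightly with uniform laws, and move a little mass of $W$ onto its zero columns. Anchors remain anchors. In the invertible case, $R(W'R)^{-1}$ is a right inverse of the perturbed channel $W'$, and it tends to $R$.

So some $\theta^\circ\in\Theta$ is within $1/(HZK)$ of $\theta^*$ in every entry. Coupling the $2H$ random draws of an episode gives $\mathrm{TV}^\pi(\theta^\circ,\theta^*)\le1/K$ for all $\pi$. Counting cubes gives $\beta=O(d\iota)$.

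**Step 2: the tests.** Whether $i\in\mathcal I$ is decided before $\tau_i$ is drawn. Apply the Azuma–Hoeffding inequality to the clean trajectories, with a union bound over $\theta$, $\theta'$, $t$ and the value of $|\mathcal I|$. The failure probability is at most $2|\Theta|^2K^2e^{-2\beta}\le\delta$. Outside this event, every test satisfies

$$\Big|\sum_{i\in \mathcal I}\big(\mathbf 1\{\tilde\tau_i\in E_i\}-P^{\pi_i}_{\theta^\circ}(E_i)\big)\Big|\le\sqrt{|\mathcal I|\beta}+C+1.\tag{10}$$

The term $C$ pays for corruption and the term $1$ pays for Step 1. Thus $\theta^\circ\in\Theta_k$ for all $k$. By optimism,

$$\mathrm{Regret}(K)\le2+\sum_kg_k,\qquad g_k=\mathrm{TV}^{\pi_k}(\theta_k,\theta^\circ).$$

The model $\theta_k$ passed its tests against $\theta'=\theta^\circ$. Subtracting (10) from such a test gives $t|\mathcal I|\le2\sqrt{|\mathcal I|\beta}+2(C+1)$. Consequently, for every $t\in(0,1]$,

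$$\#\{i<k:\mathrm{TV}^{\pi_i}(\theta_k,\theta^\circ)\ge t\}\le f(t):=\frac{64\beta}{t^2}+\frac{8(C+1)}t.\tag{11}$$

For $t\ge1/K$ we rounded $t$ down to the grid, and for $t<1/K$ the bound is trivial.

**Step 3: pigeonhole.** Assume $b_1,b_2\ge1$, and define in order:

- $c_1=b_1\log(4K)$ and $\zeta=1/(4Kc_1HZ^2)$;
- $n_0$, the least positive integer with $2^{n_0}>(1+8n_0/(\gamma\zeta))^d$;
- $c_2=b_2\log(4Kc_1n_0)$ and $\Gamma=4c_1c_2n_0$.

Then $n_0=O(d\iota)$ and $\Gamma=O(b_1b_2d\iota^3)$.

Fix $\alpha\in[1/K,1]$. Form a graph on $\{k:g_k>\alpha\}$ by joining $i<k$ when $\mathrm{TV}^{\pi_i}(\theta_k,\theta^\circ)\ge\alpha/\Gamma$. We claim that it has no independent set of size $n_0$.

Suppose that $\mathcal K$ is such a set. The $2^{n_0}$ subset sums of $(x_{\theta_k})_{k\in\mathcal K}$ lie in a cube of side $8n_0/\gamma$. By the choice of $n_0$, two distinct subsets have sums within $\zeta$ of each other in $\ell_\infty$. Let $i$ be the earliest episode in their symmetric difference. Then

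$$x_{\theta_i}=v+\sum_{k\in\mathcal K,\ k>i}\varepsilon_kx_{\theta_k},\qquad\varepsilon_k\in\{-1,0,1\},\quad\|v\|_\infty\le\zeta.$$

For the policy $\pi_i$, apply (1) with $\eta=1/(4K)$, then subadditivity, then (2) with $\eta=1/(4Kc_1n_0)$. Since $\mathcal K$ is independent,

$$g_i\le\frac1{4K}+c_1\Big(HZ^2\zeta+\frac1{4Kc_1}+\frac{n_0c_2\alpha}\Gamma\Big)=\frac3{4K}+\frac\alpha4\le\alpha.$$

This contradicts $g_i>\alpha$ and proves the claim.

**Step 4: summation.** By (11), each vertex has at most $f(\alpha/\Gamma)$ earlier neighbors. Greedy coloring splits the graph into at most $f(\alpha/\Gamma)+1$ independent sets. Hence

$$\#\{k:g_k>\alpha\}\le\min\big\{K,\ n_0(f(\alpha/\Gamma)+1)\big\}.$$

Integrating over $\alpha\in[1/K,1]$ gives

$$\sum_kg_k\lesssim\Gamma\sqrt{n_0\beta K}+\Gamma n_0(C+1)\log(2K)\lesssim b_1b_2\,d^2\iota^5(\sqrt K+C).$$

Substituting $d\le2Z^3A$ and the values of $b_1,b_2$ completes the proof. ∎

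## B. Proof of Theorem 4

In part 1 the channel is $\gamma$-anchored. In part 2, deleting the column of $\bot$ leaves a square matrix $W_0$ for which the rows of $I-W_0$ have $\ell_1$ norm at most $2\epsilon$. The Neumann series shows that the channel is $(1-2\epsilon)$-invertible. Both bounds follow from Theorem 1 and Remark 1.

For part 3, choose a constant $t$ with $1/t<1-2a$. Set $A=\lceil(\log H)^t\rceil$, $m=\lceil\log_AH\rceil$ and $S=2(m+3)$. Let $W'$ be the channel that flips a bit with probability $\epsilon'=\epsilon/(2S)$. Let $U$ be the $S\times S$ matrix with all entries $1/S$, and put

$$M=(1-\epsilon)(W'\otimes I_{m+3})^{-1}+\epsilon U.$$

The negative entries of the inverse equal $-\epsilon'/(1-2\epsilon')\ge-\epsilon/S$, so $M$ is a stochastic matrix. Moreover,

$$(W'\otimes I_{m+3})M=(1-\epsilon)I+\epsilon U.$$

Thus an agent facing the instances of Section 5 for $W'$ can simulate the decoder by passing its observations through $M$. It also sees the rewards, which are functions of the visible coordinate. The optimal value is the same in both problems, because the optimal policy repeats $\omega$ and ignores its observations.

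The bound of Theorem 2 with $C=0$ therefore applies to the decoder. Here $\chi\le1/\epsilon'=O(\epsilon^{-1}\log H)$, so $H\geq N\ge H^{1-1/t-o(1)}$. For $K\ge H$ the regret is $\Omega(\sqrt{NK})$, which exceeds $H^a\sqrt K$ for large $H$. ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 2

We write $\mathrm{avg}$ for the average over $\omega\in[A]^m$. The *null model* is the construction of Section 5 with $p=0$. It does not depend on $\omega$. Steps 1 and 2 use no adversary.

**Step 1: information per episode.** Condition on the agent's randomness and on its observations before some round. The transcript of the round consists of the outputs $o_1,\dots,o_{m+1}$ of $W$, the actions, and whether the goal is reached.

Let $Q_0$ be the law of this transcript in the null model. In instance $\omega$ its law is $(1-p)Q_0+pQ_\omega$, where $Q_\omega$ is the law of a round that starts live. With $c_i=\mathbf 1\{a_{1:i}=\omega_{1:i}\}$ and $c_0=1$,

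$$\frac{Q_\omega}{Q_0}=\Big(\frac{\mathbf 1\{\text{goal}\}}b\Big)^{c_m}\ \prod_{i=1}^{m+1}\Big(\frac{w(o_i)}{\bar w(o_i)}\Big)^{c_{i-1}},$$

where a factor with exponent zero equals one.

Under $Q_0$, each factor of the product has conditional second moment at most $\chi$. So the transcripts with $c_m=0$ contribute at most $\chi^{m+1}$ to the second moment of this ratio. For each transcript, exactly one $\omega$ has $c_m=1$. So the remaining contributions, summed over $\omega$, equal $\chi^{m+1}/b$. Since $A^m\ge H\ge2\ell$,

$$\mathrm{avg}\ \mathbb E_{Q_0}(Q_\omega/Q_0)^2\le\chi^{m+1}\Big(1+\frac{4\ell}{A^m}\Big)\le3\chi^{m+1}.$$

Bounding the KL divergence by the chi-square divergence, and using $p\le1/4$,

$$\mathrm{avg}\ \mathrm{KL}\big(Q_0\,\|\,(1-p)Q_0+pQ_\omega\big)\le\frac{p^2}{1-p}\cdot3\chi^{m+1}\le\frac{\Delta^2\chi^{m+1}}{4\ell^2}.$$

At most $\ell+1\le2\ell$ rounds begin in an episode. Cutting the last one short cannot increase the divergence, and the observations after the goal have the same law in all models. By the chain rule, the average divergence from the null model over $K$ episodes is at most $K\Delta^2/(2N)$. By Pinsker's and Jensen's inequalities, the laws of the whole interaction satisfy

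$$\mathrm{avg}\ \mathrm{TV}(\mathbb P_0,\mathbb P_\omega)\le\frac\Delta2\sqrt{K/N}.\tag{12}$$

**Step 2: regret.** Only the first $\ell$ rounds of an episode can earn reward. Given the past, let $u_{k,j}(\omega)$ be the probability that the agent would play $\omega$ in round $j$ of episode $k$ if the outputs were drawn independently from $w$. Then $\sum_\omega u_{k,j}(\omega)=1$.

In instance $\omega$, this round reaches the goal with probability $b+p(1-b)u_{k,j}(\omega)$. Repeating $\omega$ is therefore optimal, with success probability $b'=b+p(1-b)\le1/(2\ell)$ per round. Telescoping over rounds, the expected regret of episode $k$ is

$$\mathbb E_\omega\sum_{j\le\ell}\mathbf 1\{\text{round }j\text{ begins}\}\;p(1-b)\big(1-u_{k,j}(\omega)\big)(1-b')^{\ell-j}.$$

We have $(1-b)(1-b')^{\ell-j}\ge3/8$. So the total expected regret is at least $\frac3{32}\Delta K\,\mathbb E_\omega F_\omega$, where

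$$F_\omega=\frac1{\ell K}\sum_{k\le K}\sum_{j\le\ell}\mathbf 1\{\text{round }j\text{ of episode }k\text{ begins}\}\big(1-u_{k,j}(\omega)\big)\in[0,1].$$

In the null model each of these rounds begins with probability at least $3/4$. Thus $\mathrm{avg}\ \mathbb E_0F_\omega\ge\frac34(1-A^{-m})\ge\frac38$. If $\Delta^2K\le N/16$, then (12) gives $\mathrm{avg}\ \mathbb E_\omega F_\omega\ge\frac14$, and so

$$\mathrm{avg}\ \mathbb E_\omega\mathrm{Regret}(K)\ge\frac3{128}\Delta K.\tag{13}$$

Taking $\Delta=\min\{1,\frac14\sqrt{N/K}\}$ gives regret $\Omega(\min\{K,\sqrt{NK}\})$.

**Step 3: the adversary.** Suppose that $C\ge1$, and take $\Delta=1$. Since $N\ge16$, we may use (12) and (13) with $K=1$. Thus every fixed policy has average suboptimality at least $3/128$, and its trajectory law is on average within $1/(2\sqrt N)$ of the null law.

Let $K_0=\min\{K,\lfloor C\sqrt N/64\rfloor\}$. In each of the first $K_0$ episodes, the adversary uses a maximal coupling to replace $\tau_k$ by a trajectory with the null law. It stops when its budget runs out.

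If the budget were unlimited, the agent's policies in these episodes would be independent of $\omega$, so their average regret would be at least $3K_0/128$. The average expected number of replacements would be at most $K_0/(2\sqrt N)\le C/128$. By Markov's inequality, the budget is exceeded with average probability at most $1/128$. The actual average regret is therefore at least $K_0/64$.

The larger of the bounds from Steps 2 and 3 is $\Omega(\min\{K,\sqrt N(\sqrt K+C)\})$. ∎

### C.2. Proof of Proposition 1

We adapt the lock of Krishnamurthy et al. (2016). Take $v\ne0$ with $vW=0$. Its entries sum to zero, because $W$ is stochastic. Its normalized positive and negative parts $\nu_+,\nu_-$ have disjoint supports and satisfy $\nu_+W=\nu_-W$. Call a state live if its hidden coordinate lies in the support of $\nu_+$.

Fix $\omega\in\{1,2\}^m$. Start at position 1 with the hidden coordinate drawn from $\nu_+$. From position $i\le m$, move to position $i+1$. Draw the new hidden coordinate from $\nu_+$ if the state is live and the action is $\omega_i$, and from $\nu_-$ otherwise. From position $m+1$, move to the goal if the state is live and to the sink otherwise, drawing the hidden coordinate from $\nu_-$. The optimal value is one.

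Whatever the agent does, the outputs of $W$ are independent with law $\nu_+W$. Until its first success, it learns only that the words it has tried are wrong. For uniform $\omega$ and $K=2^{m-1}$, it earns no reward with probability at least $1/2$. Its expected regret is therefore at least $K/2=2^{m-2}$. ∎
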